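# A Short Proof of Time Coordination of UAVs over Digraphs Connected in an Integral Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Kaminer, Cichella, and Hovakimyan proved that, for suitable gains, a second-order time-coordination law for $n$ UAVs drives the coordination error exponentially to a neighborhood of zero. They assume a delay-free communication digraph that contains a $\delta$-spanning tree over every time window of a fixed length. This paper gives a short, self-contained proof of their theorem. When the coupling gain $a$ and the damping gain $b$ satisfy $b^2\ge4(n-1)a$, a change of variables makes the transition matrix stochastic, and a counting argument shows that it contracts the range of the state. No Lyapunov function is constructed and no consensus theorem is invoked. For fixed $a/b$ and sufficiently large $b$, the guaranteed rate exceeds that of the original theorem.

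## I. INTRODUCTION

Many multi-UAV missions require the vehicles to reach their destinations together. In the coordinated path-following framework, each vehicle tracks a point that moves along a preplanned trajectory, and the position of that point is set by a scalar virtual time. The vehicles exchange their virtual times over a network in order to make them agree and advance at a prescribed pace.

Convergence over bidirectional networks connected in an integral sense was established in [2], [3]. Kang et al. [1] extended it to directed networks. Their proof imports a convergence estimate for first-order consensus from [4] and transfers it to a reduced system. A converse Lyapunov theorem then supplies a time-varying quadratic form, which is combined with a velocity term. The cross terms are dominated through a matrix inequality, and an input-to-state stability lemma concludes the argument. The event-triggered extension [5] follows the same route. The more recent analysis in [6] concerns a predictive controller over a fixed undirected network.

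The contribution of this paper is a direct proof of [1, Theorem 1], including its rate, under the same connectivity assumption. The proof consists of a change of variables, two short lemmas, and the variation-of-constants formula. It also yields an explicit sufficient condition for stability, $b^2\ge4(n-1)a$, which does not involve the quality of the network.

Several of the ideas are known. Rewriting damped double integrators as an averaging system on twice as many nodes is an established device in second-order consensus; see [7], [8], the latter of which also bounds the rate over switching digraphs. A related combination of position and velocity appears in [3] and [1]. The range of the state is the classical measure of disagreement, used in [9] and, with disturbances, in [10]. Our counting step is a forward-in-time version of the argument of Charron-Bost, Függer, and Nowak [11, Lemma 6].

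The ingredient supplied here is Lemma 1. The averaging system has a fast time scale of order $b$, and a general first-order estimate applied to it deteriorates as $b$ grows. Lemma 1 loses only the slow decay rate in each time window, which is what allows us to recover the rate of [1].

Section II fixes the notation, and Section III states the problem. Section IV contains the theorem and its proof. Section V evaluates the constants in an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Graph Theory

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. The network is described by a measurable adjacency matrix $\mathcal A(t)$ with zero diagonal. We set $\mathcal A_{ij}(t)=1$ if node $i$ receives from node $j$ at time $t$, and $\mathcal A_{ij}(t)=0$ otherwise. The neighbors of $i$ form the set $\mathcal N_i(t)=\{j:\mathcal A_{ij}(t)=1\}$, and the Laplacian is $L(t)=\operatorname{diag}(\mathcal A(t)1_n)-\mathcal A(t)$.

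The pair $(i,j)$, directed from $j$ to $i$, is a *$\delta$-edge* of the window $[s,s+T]$ if $\int_s^{s+T}\mathcal A_{ij}(t)\,dt\ge\delta$. The window contains a *$\delta$-spanning tree* if some node, called a root, reaches all the others along $\delta$-edges.

### B. Notation

Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the Euclidean norm. The function
$$\operatorname{diam}(w)=\max_i w_i-\min_i w_i$$
is a seminorm that vanishes on constant vectors. A matrix is *stochastic* if it is nonnegative and its rows sum to one. Such a matrix replaces the entries of $w$ by averages of them, so it does not increase $\operatorname{diam}(w)$.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

Vehicle $i$ has position $p_i(t)$, desired trajectory $p_{d,i}(\cdot)$, and virtual time $\gamma_i(t)$. Its path-following error is
$$e_{PF,i}(t)=p_i(t)-p_{d,i}(\gamma_i(t)),$$
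and $e_{PF}$ stacks these errors. In [1], a path-following controller brings $e_{PF}$ exponentially to a neighborhood of zero. We use only the boundedness of $e_{PF}$.

### B. Time Coordination of Multiple UAVs

The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$ for all $i,j$. The desired pace $\dot\gamma_d$ is a given locally absolutely continuous function, and $\gamma_d$ denotes any primitive of it. The assumptions are those of [1].

**Assumption 1.** Communication links are directed and free of delay.

**Assumption 2.** At time $t$, vehicle $i$ has access to $\gamma_j(t)$, $j\ne i$, only for $j\in\mathcal N_i(t)$.

**Assumption 3.** There are constants $0<\delta\le T$ such that every window $[s,s+T]$, $s\ge0$, contains a $\delta$-spanning tree.

*Remark 1.* The tree and its root may change from window to window. The constants $T$ and $\delta$ do not depend on $s$. This is how the assumption is used in [1], where the rate is a function of these two constants.

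*Problem.* Show that the law of Section IV meets both objectives at an exponential rate, up to an error proportional to the size of $e_{PF}$ and $\ddot\gamma_d$.

## IV. DISTRIBUTED TIME-COORDINATION CONTROLLER: MAIN RESULT

The control law of [1], with parameters $a,b,\epsilon>0$, is
$$\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i(t)}(\gamma_i-\gamma_j)+\bar\alpha_i,\qquad
\bar\alpha_i=\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\epsilon}. \tag{1}$$
Fix $Q\in\mathbb R^{(n-1)\times n}$ with $Q1_n=0$ and $QQ^\top=\mathbb I_{n-1}$. The coordination error is $\xi_{TC}=[\xi_1^\top\ \xi_2^\top]^\top$, where $\xi_1=Q\gamma$ and $\xi_2=\dot\gamma-\dot\gamma_d1_n$.

With $x=\gamma-\gamma_d1_n$ and $u=\bar\alpha-\ddot\gamma_d1_n$, the law (1) reads
$$\ddot x+b\dot x+aL(t)x=u .$$
Suppose that
$$b^2\ge4(n-1)a. \tag{2}$$
Then there are real numbers $\sigma\ge q>0$ with $\sigma+q=b$ and $\sigma q=(n-1)a$. Put $y=x+\dot x/\sigma$ and $M(t)=(n-1)\mathbb I_n-L(t)$. Since $\sigma\dot y=-q\dot x-aLx+u$ and $\dot x=\sigma(y-x)$, the vector $z=[x^\top\ y^\top]^\top$ satisfies
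$$\dot z=B(t)z+\begin{bmatrix}0\\ u/\sigma\end{bmatrix},\qquad
B(t)=\begin{bmatrix}-\sigma\mathbb I_n&\sigma\mathbb I_n\\ \frac a\sigma M(t)&-q\mathbb I_n\end{bmatrix}. \tag{3}$$

No node has more than $n-1$ neighbors, so $M\ge\mathcal A\ge0$. Hence $B+\sigma\mathbb I_{2n}\ge0$, and the Peano–Baker series of this matrix shows that the transition matrix $\Phi(t,s)$ of $B$ is nonnegative for $t\ge s$. Moreover $B1_{2n}=0$, so $\Phi(t,s)$ is stochastic.

Define
$$g(h)=1-e^{-\sigma h},\qquad \eta=\min\Big\{g(T),\ \frac a\sigma\int_0^\delta g(h)\,dh\Big\},\qquad \theta=\eta e^{-qT}, \tag{4}$$
and note that $0<\theta<\eta<1$.

**Lemma 1.** *Assume (2). Let $z$ be a nonnegative solution of $\dot z=B(t)z$, and put $X=e^{qt}x$ and $Y=e^{qt}y$. Then $Y$ is nondecreasing, and for every $s\ge0$:*

*(a) $X(s+T)\ge\eta Y(s)$;*

*(b) $Y_i(s+T)\ge\eta Y_j(s)$ whenever $(i,j)$ is a $\delta$-edge of $[s,s+T]$.*

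*Proof.* The second row of (3) gives $\dot Y=\frac a\sigma MX\ge\frac a\sigma\mathcal AX\ge0$. Thus $Y$ is nondecreasing, and $y(s+\tau)\ge e^{-q(s+h)}Y(s)$ for $0\le\tau\le h$. The first row of (3) then gives
$$X(s+h)\ge e^{q(s+h)}\int_0^h\sigma e^{-\sigma(h-\tau)}y(s+\tau)\,d\tau\ge g(h)\,Y(s). \tag{5}$$
Taking $h=T$ proves (a). For (b), insert (5) into $\dot Y_i\ge\frac a\sigma\mathcal A_{ij}X_j$ and integrate:
$$Y_i(s+T)\ge\frac a\sigma Y_j(s)\int_0^T\mathcal A_{ij}(s+h)\,g(h)\,dh\ge\frac a\sigma Y_j(s)\int_0^\delta g(h)\,dh .$$
The last inequality holds because $g$ is nonnegative and increasing, and the edge is active on a set of measure at least $\delta$. ∎

**Lemma 2.** *Under (2) and Assumption 3, for all $s\ge0$ and $w\in\mathbb R^{2n}$,*
$$\operatorname{diam}\big(\Phi(s+nT,s)w\big)\le(1-\theta^n)\operatorname{diam}(w).$$

*Proof.* After a shift of time we may take $s=0$. By adding a constant to $w$ and scaling, it suffices to bound the left side by $1-\theta^n$ for $w\in[0,1]^{2n}$. The left side is convex in $w$, so we may take $w\in\{0,1\}^{2n}$.

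Both $z(t)=\Phi(t,0)w$ and $z'(t)=1_{2n}-z(t)$ are nonnegative solutions. With $Y$ and $Y'$ as in Lemma 1, let
$$S_m=\{i:Y_i(mT)\ge\eta^m\},\qquad S'_m=\{i:Y'_i(mT)\ge\eta^m\}.$$
The sets $S_0$ and $S_0'$ partition $\mathcal V$. Both sequences of sets are nondecreasing in $m$, because $Y$ and $Y'$ are nondecreasing and $\eta<1$.

Suppose that neither $S_{n-1}$ nor $S'_{n-1}$ equals $\mathcal V$. For each $m=0,\dots,n-2$, a root of the window $[mT,(m+1)T]$ belongs to $S_m$ or to $S'_m$. That set is not all of $\mathcal V$, so some $\delta$-edge of the window leaves it. By Lemma 1(b), the set gains a node at step $m+1$. Therefore
$$|S_{n-1}|+|S'_{n-1}|\ge n+(n-1),$$
which is impossible for two proper subsets of $\mathcal V$.

Since $z$ and $z'$ have the same diameter, we may assume $S_{n-1}=\mathcal V$. Lemma 1(a) gives $X(nT)\ge\eta^n1_n$, and monotonicity gives $Y(nT)\ge\eta^n1_n$. Hence every entry of $z(nT)$ lies in $[\theta^n,1]$. ∎

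We can now prove the main result. Part (ii) contains [1, Theorem 1], with the same constants $\delta'$, $k$, and $\lambda$.

**Theorem 1.** *Let $\gamma$ be governed by (1), with any $\epsilon>0$, under Assumptions 1–3.*

*(i) Suppose that $b^2\ge4(n-1)a$, and put $K=1/(1-\theta^n)$ and $\mu=(\ln K)/(nT)$. For every $\lambda_{TC}\in(0,\mu]$ and every $t\ge0$,*
$$\|\xi_{TC}(t)\|\le\kappa_1\|\xi_{TC}(0)\|e^{-\lambda_{TC}t}+\kappa_2\sup_{\tau\ge0}\big(\|e_{PF}(\tau)\|+|\ddot\gamma_d(\tau)|\big), \tag{6}$$
*where*
$$\kappa_1=\frac{2\sqrt n\,K(1+\sigma)^2}{\sigma},\qquad \kappa_2=\frac{2\sqrt n\,K(1+\sigma)}{\sigma\mu}.$$

*(ii) Fix any ratio $r=a/b>0$, and put*
$$\delta'=\min\{1,r\delta\}\,e^{-(n-1)rT},\qquad k=\frac1{1-(\delta')^n},\qquad \lambda=\frac{\ln k}{nT}.$$
*For every $\lambda_{TC}\in(0,\lambda)$, the bound (6) holds for all sufficiently large $b$. In particular, this is true for every positive $\lambda_{TC}\le\lambda/(6nk^2)$.*

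*Proof.* (i) Split $[s,t]$ into intervals of length $nT$ and a remainder. Lemma 2 applies to the former, and $\Phi$ is stochastic on the latter, so
$$\operatorname{diam}(\Phi(t,s)w)\le K^{-\lfloor(t-s)/(nT)\rfloor}\operatorname{diam}(w)\le Ke^{-\mu(t-s)}\operatorname{diam}(w).$$
Let $D$ be the supremum in (6). The Cauchy–Schwarz inequality gives $|\bar\alpha_i|\le\|e_{PF,i}\|$, so the forcing term in (3) has diameter at most $2D/\sigma$. By variation of constants,
$$\operatorname{diam}(z(t))\le Ke^{-\mu t}\operatorname{diam}(z(0))+\frac{2KD}{\sigma\mu}. \tag{7}$$

It remains to compare $\operatorname{diam}(z)$ with $\|\xi_{TC}\|$. Let $\bar x$ be the mean of the entries of $x$. The rows of $Q$ form an orthonormal basis of $1_n^\perp$, so $\|\xi_1\|=\|x-\bar x1_n\|$. Also $\xi_2=\sigma(y-x)$. Every entry of $x-\bar x1_n$ and of $y-x$ has modulus at most $\operatorname{diam}(z)$, and every entry of $z$ is within $\|\xi_1\|+\|\xi_2\|/\sigma$ of $\bar x$. Thus
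$$\|\xi_{TC}\|\le\sqrt n\,(1+\sigma)\operatorname{diam}(z),\qquad \operatorname{diam}(z)\le2(1+1/\sigma)\|\xi_{TC}\|.$$
Substituting these into (7) proves (6).

(ii) With $a=rb$, condition (2) becomes $b\ge4(n-1)r$, and
$$\frac\sigma b=\frac{1+\sqrt{1-4(n-1)r/b}}2\longrightarrow1\qquad(b\to\infty).$$
Hence $a/\sigma\to r$ and $q\to(n-1)r$. Since $\sigma\to\infty$, also $g(T)\to1$ and $\int_0^\delta g\to\delta$. By (4), $\theta\to\delta'$, so $\mu\to\lambda$. Part (i) applies as soon as $\mu\ge\lambda_{TC}$. ∎

The following two remarks are not needed for the proof.

*Remark 2.* The rate $\lambda/(6nk^2)$ is guaranteed whenever
$$b\ge\max\{4(n-1)r,\ 4n/\delta,\ 4n^3r^2T\}. \tag{8}$$
Indeed, $b/2\le\sigma\le b$ gives $\sigma\delta\ge2n$, $a/\sigma\ge r$, and $q\le2nr$. It follows that
$$\eta\ge\Big(1-\frac1{2n}\Big)\min\{1,r\delta\},\qquad q-(n-1)r=\frac{q^2}b\le\frac1{nT}.$$
Therefore $\theta^n\ge(\delta')^n/(2e)$. Since $\mu\ge\theta^n/(nT)$ and $\lambda\le k(\delta')^n/(nT)$, we obtain $\mu\ge\lambda/(2ek)>\lambda/(6nk^2)$.

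*Remark 3.* Condition (8) covers every pair of gains admitted by the proof in [1]. That proof requires a $2\times2$ matrix, denoted there by $U-3\lambda_{TC}M_2$, to be positive semidefinite. Its determinant and the AM–GM inequality force
$$b\ge\frac{2n^3r^2k^2}{\lambda}\ge\frac{2n^4r^2T}{(\delta')^n}.$$
This implies (8), because $(\delta')^n\le\min\{1,\,rT,\,r^2\delta T\}$.

## V. NUMERICAL EXAMPLE

We evaluate the bounds for the network parameters simulated in [1], namely $n=5$, $T=0.09$, and $\delta=0.03$. The gains $a=300$ and $b=403$ give $\sigma=400$ and $q=3$. Then $\theta\approx0.0157$, $\delta'\approx0.0171$, and $\mu\approx0.67\lambda$, compared with $\lambda/(6nk^2)\approx0.033\lambda$.

Both rates are worst-case bounds and are very small in absolute terms, since $\lambda\approx3\times10^{-9}$. The gains simulated in [1], $a=3.75$ and $b=4.82$, do not satisfy (2). By Remark 3, neither proof covers them.

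## VI. CONCLUSION

Under Assumptions 1–3 and the gain condition $b^2\ge4(n-1)a$, the time-coordination law of [1] is an averaging system whose unforced range contracts by a fixed factor every $nT$ units of time. The theorem of [1] follows by variation of constants. For fixed $a/b$ and sufficiently large $b$, the same argument gives any rate below $\lambda$. Smaller damping gains and communication delays are not treated here.
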